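# An Asymptotically Optimal Polynomial-Time Method for Nondegenerate Joint Chance-Constrained Problems with Gaussian Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract:** A chance-constrained problem with $N$ scenarios is an NP-hard mixed-integer program, and large instances are usually given to local methods whose distance from the global optimum is unknown. This paper determines the global optimum of a class of large random instances and shows how to approach it. The number of rows is fixed, the technology matrix and the right-hand side are jointly Gaussian, and the objective is smooth but possibly non-convex. Both the dimension $n$ and the ratio $N/n$ tend to infinity. The underlying problem is assumed to have a uniformly nondegenerate, well-separated minimizer at which the deterministic inequalities are slack. Relative to this minimizer, adjusted to fit the sample, the best choice of violated scenarios saves $(\lambda V+o(1))(n/N)^{2/3}$. Here $\lambda$ is the multiplier of the chance constraint and $V$ is the value of a variational problem of Parisi type. We prove that this variational problem has no overlap gap, even when the covariance matrices of the rows do not commute. As a consequence, a deterministic polynomial-time method, started within a constant distance of the minimizer, obtains any fixed fraction less than one of the optimal saving with probability tending to one. We also determine the true risk of the optimal solutions.

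**Key words:** chance-constrained optimization problem; sample approximation; global optimality; cube-root asymptotics; overlap gap; message passing

## 1. Introduction

We study the joint chance-constrained problem

$$\min\ f(x)\quad\text{s.t. }\ \mathbb P\{Tx\ge\eta\}\ge1-\alpha,\quad x\in X, \tag{P}$$

and its version with $N$ equally likely scenarios $(T^i,\eta^i)$,

$$\min\ f(x)\quad\text{s.t. }\ \#\{i:\ T^ix\not\ge\eta^i\}\le\alpha N,\quad x\in X. \tag{P$_N$}$$

Here $T$ is a random $m\times n$ matrix, $\eta$ is a random vector, $\alpha\in(0,1/2)$ is fixed, $f$ is continuous, and $X$ is compact and convex.

Problem (P$_N$) has a mixed-integer formulation (Ruszczyński 2002) and is NP-hard even for $m=1$ (Benati and Rizzi 2007). Large instances are therefore treated by greedy or local methods (Hong et al. 2011, Reich 2013, Curtis et al. 2018, Li et al. 2026). Bai, Sun and Zheng (2021) propose an augmented Lagrangian decomposition method that allows a non-convex objective and randomness in both $T$ and $\eta$. They prove stationarity under an assumption on the multipliers, and they rank competing methods by the best feasible value found. On their large instances the global optimum is unknown. This leaves two questions: what is the optimum of a large instance, and can an efficient method reach it?

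The standard theory of sample approximation (Luedtke and Ahmed 2008, Campi and Garatti 2011) compares (P$_N$) with (P) up to errors of order $\sqrt{n/N}$, apart from logarithms. This is too coarse for these questions. For the problems considered here, the entire benefit of choosing the violated scenarios well has the smaller order $(n/N)^{2/3}$. Smoothing the constraint is a known remedy for poor local minima (Peña-Ordieres et al. 2020, Kannan and Luedtke 2021), but we know of no polynomial-time method with an optimality guarantee on this scale.

Let $p(x)$ be the probability that $Tx\not\ge\eta$, and let $\hat p(x)$ be the corresponding sample frequency. We eliminate the equality constraints in $X$ and, for the analysis, place a minimizer $x^*$ of (P) at the origin. Put

$$\varepsilon=(n/N)^{1/3}.$$

We consider a sequence of problems satisfying the following assumptions, with $C_0$ independent of $n$.

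**(A1)** The number $m$ is fixed, $n\to\infty$, and $N/n\to\infty$. The scenarios are independent copies of a jointly Gaussian pair $(T,\eta)$. Thus

$$g_j(x,\xi):=(Tx-\eta)_j=\tau_j+a_j^Tx+\xi^T(b_j+B_jx),\qquad j=1,\dots,m,$$

where $\xi$ is standard Gaussian of dimension at most $m(n+1)$. Row $j$ of $T$ has covariance $\Sigma_j=B_j^TB_j$.

**(A2)** We have $|\tau_j|,\|a_j\|,\|b_j\|,\|B_j\|\le C_0$ and $\operatorname{tr}\Sigma_j\ge n/C_0$. The covariance of $g(0,\xi)$ is at least $I/C_0$.

**(A3)** The first three derivatives of $f$ have operator norm at most $C_0$ on the ball of radius $1/C_0$. The set $X$ contains a ball about $0$ whose radius divided by $\varepsilon$ tends to infinity. Moreover, $p(0)=\alpha$ and $\nabla f(0)+\lambda\nabla p(0)=0$, with $\lambda,\|\nabla p(0)\|\ge1/C_0$. The matrix $H=\nabla^2f(0)/\lambda+\nabla^2p(0)$ is at least $I/C_0$ on $\nabla p(0)^\perp$.

**(A4)** For every $r>0$ there is $\delta>0$, independent of $n$, such that $x\in X$, $p(x)\le\alpha+\delta$ and $f(x)\le f(0)+\delta$ imply $\|x\|\le r$.

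Assumptions (A3) and (A4) are uniform versions of second-order sufficiency and uniqueness. The rows may be correlated, and neither $f$ nor the feasible set has to be convex.

Under these assumptions we obtain the following results.

- The optimal value of (P$_N$) is
$$f(x^*)+\lambda\big(\hat p(x^*)-\alpha\big)-\lambda V\varepsilon^2+o_P(\varepsilon^2).$$
The first two terms are the cost of $x^*$ after it is adjusted to the sample. The deterministic number $V$, defined in (7), is bounded away from zero and infinity.
- For every fixed $\delta>0$, a deterministic polynomial-time method finds a feasible point within $\delta\varepsilon^2$ of the optimal value, with probability tending to one. It does not know the distribution. It needs a starting point within a constant distance of $x^*$, or one convex program instead if $m=1$ and $f$ is convex.
- The true risk of an optimal solution is $\alpha-(\hat p(x^*)-\alpha)+\frac43V\varepsilon^2+o_P(\varepsilon^2)$.

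The closest earlier work lies outside stochastic programming. The exponents are those of cube-root asymptotics (Kim and Pollard 1990), studied in growing dimension by Mukherjee et al. (2021). For one row, (P$_N$) is related to the perceptron with errors of Gardner and Derrida (1988). A positive-temperature formula for spherical perceptrons with bounded continuous potentials is given by OpenAI (2026). Formula (7) belongs to the family of Parisi formulas for random potentials with isotropic increments (Mézard and Parisi 1991, Fyodorov and Sommers 2007, Klimovsky 2012, Ben Arous and Kivimae 2024). Our bound on the optimum uses the interpolation of Guerra (2003). Our method follows the incremental algorithms of Subag (2021) and Montanari (2019). These were developed for perceptrons by El Alaoui and Sellke (2022) and Montanari and Zhou (2024), and for multi-species models by Huang and Sellke (2023).

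There are three main differences from this work. First, the cited perceptron algorithms are proved optimal under the hypothesis of *no overlap gap*, which in our parametrization means that the solution of the variational problem has no jumps. Here that property is proved. Second, although its analogue for a single isotropic power-law potential is familiar from the physics papers above, a joint constraint produces $m$ different metrics that need not commute. Lemma 5 treats them by a matrix cross-ratio inequality. Third, we handle the exact discontinuous constraint and any rate of growth of $N/n$.

Section 2 derives a local formulation of (P$_N$) and analyzes the variational problem. Section 3 presents the method and proves the main theorem. Section 4 evaluates the formula for one row, and Section 5 concludes.

Constants $C$ depend only on $m$, $C_0$ and parameters that have been fixed. "With high probability" means with probability tending to one. Arithmetic operations, evaluations of $\nabla f$ and $\nabla^2f$, and normal integrals in dimension at most $m$ have unit cost.

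## 2. Local Formulation and the Variational Subproblem

### 2.1. The local formulation

Let $P$ be the orthogonal projection onto $\nabla p(0)^\perp$, and put $A=PHP+I-P$. Let $\varphi_j$ be the density of $g_j(0,\xi)$ at zero, multiplied by the conditional probability, given $g_j(0,\xi)=0$, that the other rows are satisfied at $x=0$. Put

$$c_j=\varphi_j^2/(4\pi).$$

By (A2), $c_j\in[1/C,C]$. Define

$$\zeta=\hat p(0)-\alpha,\qquad \mathcal E(x)=p(x)-\hat p(x)+\zeta,$$

$$Z(h)=\varepsilon^{-2}\mathcal E(\varepsilon h),\qquad F(h)=Z(h)-\tfrac12h^TAh.$$

Note that $\zeta=O_P(N^{-1/2})=o_P(\varepsilon)$. We will show that (P$_N$) reduces to maximizing $F$.

Let $I(x,\xi)$ be the indicator of $g(x,\xi)\not\ge0$. Let $\Pi$ be the orthogonal projection onto the span of the vectors $a_j$ and $B_j^Tb_{j'}$, which has bounded dimension.

**Lemma 1.** On a ball about $0$ of fixed radius $r>0$, the first three derivatives of $p$ are bounded by $C$, and

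$$\mathbb P\{I(x,\xi)\ne I(x',\xi)\}\le C\|x-x'\|. \tag{1}$$

Moreover, uniformly for $h,h'$ of bounded norm,

$$\mathbb P\{I(\varepsilon h,\xi)\ne I(\varepsilon h',\xi)\}\le\varepsilon\Big[\sum_j\sqrt{8c_j}\,\|B_j(h-h')\|+C\|\Pi(h-h')\|+o(1)\Big]. \tag{2}$$

*Proof.* The function $p$ is a smooth function of the mean and covariance of $g(x,\xi)$. These are affine and quadratic in $x$, with bounded derivatives, and the covariance remains uniformly nonsingular for small $r$. This proves the first assertion.

Write $g_j(x',\xi)-g_j(x,\xi)=\theta g_j(x,\xi)+W$, with $W$ independent of $g_j(x,\xi)$. Both $|\theta|$ and $\mathbb E|W|$ are at most $C\|x-x'\|$, and $|\theta|\le1/2$ for small $r$. A change of sign requires $|g_j(x,\xi)|\le2|W|$. This gives (1).

By (1), it suffices to prove (2) when $\Pi(h-h')=0$. The span of the vectors $B_j(h-h')$ is then orthogonal to every $b_{j'}$. Condition on the projection of $\xi$ onto this span. We obtain $g(\varepsilon h,\xi)=g'+\varepsilon u$ and $g(\varepsilon h',\xi)=g'+\varepsilon u'$, where $u,u'$ are fixed and $u_j-u_j'=\xi^TB_j(h-h')$. The Gaussian vector $g'$ has mean and covariance within $O(\varepsilon)$ of those of $g(0,\xi)$. The conditional probability of disagreement is therefore at most

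$$\varepsilon\sum_j\varphi_j|u_j-u_j'|+C\varepsilon^2(1+\|u\|^2+\|u'\|^2).$$

Take expectations and use $\varphi_j\sqrt{2/\pi}=\sqrt{8c_j}$. □

In particular, the spectrum of $A$ lies in $[1/C,C]$.

**Lemma 2.** We have $\sup_x|p(x)-\hat p(x)|=o_P(1)$. With high probability,

$$|\mathcal E(x)|\le C\varepsilon(\|x\|+\varepsilon)\qquad\text{for all }\|x\|\le r. \tag{3}$$

For all $R,\delta>0$ there is $\nu>0$ such that, with high probability, $|Z(h)-Z(h')|\le\delta$ whenever $\|h\|,\|h'\|\le R$ and $\|h-h'\|\le\nu$.

*Proof.* The violation sets and their pairwise symmetric differences form classes of VC dimension $O(n)$. This gives the first assertion. By the relative VC inequality (Boucheron et al. 2005, Theorem 5.1), with high probability every such set has frequency at most twice its probability plus $C\varepsilon^3\log(1/\varepsilon)$. Hence, by (1), $\mathcal E$ varies by at most $C\varepsilon^3\log(1/\varepsilon)$ over distances at most $\varepsilon^3$.

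For $i,k\ge0$, take a $2^{i-k}\varepsilon$-net of the ball of radius $\min\{2^i\varepsilon,r\}$ with at most $(3\cdot2^k)^n$ points. Consider pairs of points from the $k$th and $(k+1)$st nets at distance at most $3\cdot2^{i-k}\varepsilon$. Bernstein's inequality, (1) and a union bound show that, with high probability, for all $i,k$ the corresponding increments of $\mathcal E$ are at most

$$C\varepsilon^2\sqrt{2^{i-k}(i+k+1)}+C\varepsilon^3(i+k+1).$$

Sum these bounds down to the scale $\varepsilon^3$. For points of the $i$th ball at distance at most $2^{i-k}\varepsilon$, we obtain

$$|\mathcal E(x)-\mathcal E(x')|\le C\varepsilon^2\Big[\sqrt{2^{i-k}(i+k+1)}+\varepsilon\log^2(1/\varepsilon)\Big].$$

Taking $k=0$ and $x'=0$ gives (3). Fixing $i$ and taking $k$ large gives the last assertion. □

Define the normalized saving of a point $x$ by

$$\Gamma(x)=\frac{f(0)+\lambda\zeta-f(x)}{\lambda\varepsilon^2}.$$

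**Lemma 3.** (a) There is $R$ such that, with high probability, every feasible point of (P$_N$) with $\Gamma(x)\ge-1$ satisfies $\|x\|\le R\varepsilon$. Uniformly over these points,

$$\Gamma(x)=F(x/\varepsilon)+\varepsilon^{-2}(\hat p(x)-\alpha)+o_P(1). \tag{4}$$

(b) Suppose that $\|h\|,\|\bar u\|=O_P(1)$, $\nabla p(0)^Th=o_P(1)$ and $\nabla p(0)^T\bar u=1+O_P(\varepsilon)$. For fixed $\delta>0$, the point

$$\hat x=\varepsilon h+\big(\alpha-\hat p(\varepsilon h)-\delta\varepsilon^2\big)\bar u$$

is feasible for (P$_N$) with high probability, and $\Gamma(\hat x)=F(h)-\delta+o_P(1)$.

*Proof.* Taylor's formula for $f+\lambda p$ gives

$$\varepsilon^2\Gamma(x)=\hat p(x)-\alpha+\mathcal E(x)-\tfrac12x^THx+O(\|x\|^3). \tag{5}$$

For the points in (a), Lemma 2 and (A4) give $\|x\|=o_P(1)$ uniformly. Feasibility and (3) bound $\nabla p(0)^Tx$ from above, and $\Gamma(x)\ge-1$ bounds it from below. Together they give

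$$|\nabla p(0)^Tx|\le|\zeta|+C(\varepsilon^2+\|x\|^2).$$

Hence $x^THx=x^TAx+o_P(\varepsilon^2+\|x\|^2)$. Now (3), (5) and $A\succeq I/C$ imply $\|x\|\le R\varepsilon$, and (4) follows.

In (b), the coefficient of $\bar u$ is $o_P(\varepsilon)$. Thus the correction changes $p$ by this coefficient plus $o_P(\varepsilon^2)$. By Lemma 2, it changes $\mathcal E$ by $o_P(\varepsilon^2)$. Therefore $\hat p(\hat x)=\alpha-\delta\varepsilon^2+o_P(\varepsilon^2)$. By (A3), $\hat x\in X$ with high probability, and (5) gives its saving. □

### 2.2. The variational subproblem

Write $\overline{\operatorname{tr}}=n^{-1}\operatorname{tr}$ and $\Sigma(z)=\sum_jz_j\Sigma_j$. For $z\in\Re_+^m$, define

$$G(z)=(A+\Sigma(z))^{-1},\qquad L(z)=n^{-1}\log\det(I+A^{-1}\Sigma(z)),$$

$$\chi_j(z)=\overline{\operatorname{tr}}(\Sigma_jG(z)),\qquad M_{jj'}(z)=\overline{\operatorname{tr}}(\Sigma_jG(z)\Sigma_{j'}G(z)).$$

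Then $\nabla L=\chi$ and $\nabla\chi=-M$. The matrix $M$ has nonnegative entries, and $\chi$, $M$ and $\nabla M$ are bounded by $C$. We also have

$$\chi_j^2\le M_{jj},\qquad z^T\chi\le1,\qquad \chi_j\ge\frac1{C(1+\|z\|)},\qquad \frac{\log(1+\|z\|)}C\le L\le\log(1+C\|z\|). \tag{6}$$

For $y\in(0,\infty)^m$, put

$$e(y)=\sum_j\frac{c_j}{y_j},\qquad s(y)=-\nabla e(y)=\Big(\frac{c_j}{y_j^2}\Big)_j,\qquad Q(y)=\nabla^2e(y)=\operatorname{diag}\Big(\frac{2c_j}{y_j^3}\Big).$$

The constant in our results, which may depend on $n$, is

$$V=\inf_y\ \frac12\left\{\chi(0)^Ty(0)+\int_0^\infty\Big[\frac{L(z(\mu))}{\mu^2}+e(y(\mu))\Big]d\mu\right\}. \tag{7}$$

The infimum is over nondecreasing right-continuous functions $y:[0,\infty)\to(0,\infty)^m$, and $z(\mu)=\int_0^\mu(y(\mu)-y(t))\,dt$.

We work with a discretization. Fix $\beta\ge2$ and $k\ge1$, and put $\theta=\beta/(k+1)$ and $\mu_l=l\theta$. Truncate the integral at $\beta$, and let $y=y_l$ on $[\mu_l,\mu_{l+1})$. Write $\Delta_0=y_0$ and $\Delta_l=y_l-y_{l-1}$. The corresponding values of $z$ are $z_0=0$ and

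$$z_l=z_{l-1}+\mu_l\Delta_l=\theta\sum_{i<l}(y_l-y_i).$$

The truncated functional is

$$\mathcal P=\frac12\left\{\chi(0)^Ty_0+\sum_{l=1}^k\Big(\frac1{\mu_l}-\frac1{\mu_{l+1}}\Big)L(z_l)+\theta\sum_{l=0}^ke(y_l)\right\}.$$

By (6), it attains its minimum over $0<y_0\le\dots\le y_k$. From now on $(y_l)$ denotes a minimizer, and $G_l,L_l,\chi_l,M_l,Q_l$ denote the values at $z_l$ or $y_l$. We write $o_k(1)$ for a quantity that tends to zero as $k\to\infty$ with $\beta$ fixed, uniformly in $n$. Constants in $O_\beta(\cdot)$ may depend on $\beta$.

**Lemma 4.** The minimizer has the following properties.

(a) We have $s(y_k)=\chi_k/\beta$ and, for $l\ge1$,
$$D_l:=s(y_{l-1})-s(y_l)=(\chi_{l-1}-\chi_l)/\mu_l.$$

(b) All entries of the $y_l$ lie in $[1/(C\beta),C\beta^2]$, and $y_{k,j}\ge c_j\beta^2/4$.

(c) There is $\omega=o_k(1)$ such that $u^TM_lu\le(1+\omega)u^TQ_lu$ whenever replacing $y_l$ by $y_l+tu$ preserves monotonicity for small $t>0$.

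*Proof.* Differentiation gives

$$\frac2\theta\nabla_{y_l}\mathcal P=\sigma_l-s(y_l),\qquad \sigma_l=\sum_{i=l+1}^k\frac{\chi_{i-1}-\chi_i}{\mu_i}+\frac{\chi_k}\beta.$$

Since $M$ has nonnegative entries, $\sigma_l$ is nonincreasing in $l$. Consider a maximal run of indices on which $y_{l,j}$ is constant. Its first entry may be lowered, so the partial derivative there is at most zero. Its last entry may be raised, so the partial derivative there is at least zero. The partial derivatives are nonincreasing along the run, so they all vanish. This proves (a).

By (a), (6) and $\|z_k\|\le\beta\|y_k\|$, we have $\|y_k\|^2\le C\beta(1+\beta\|y_k\|)$. Thus $\|y_k\|\le C\beta^2$. Also $\|s(y_0)\|=\|\sigma_0\|\le C(1+\|y_k\|)$, which gives the lower bound on $y_0$.

Since the gradient vanishes, the Hessian

$$\frac2\theta\nabla_{y_l}^2\mathcal P=Q_l-\frac l{l+1}M_l-\sum_{i=l+1}^k\frac{M_i}{i(i+1)}$$

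is nonnegative in every feasible direction. Raising $y_{k,j}$ gives

$$2c_j/y_{k,j}^3\ge\chi_{k,j}^2/2=\beta^2c_j^2/(2y_{k,j}^4),$$

which completes (b). Finally, the coefficients of the matrices $M_i$, $i\ge l$, sum to $k/(k+1)$, and $\|M_i-M_l\|\le Ci\theta\|y_k\|$. The Hessian above is therefore $Q_l-M_l+O_\beta(k^{-1}\log(k+1))$. Together with (b), this proves (c). □

The next lemma is the absence of an overlap gap, in the discrete form that we need. Its proof compares a secant slope with the geometric mean of the slopes at the two endpoints. For $\chi$ the secant slope is at most this mean, and for $s$ it is strictly larger.

**Lemma 5.** We have $\rho:=\max_{l\ge1}\|\Delta_l\|=o_k(1)$.

*Proof.* Fix $l\ge1$ with $\Delta=\Delta_l\ne0$, and write $D=D_l$. The matrix

$$W=(G_{l-1}-G_l)/\mu_l=G_{l-1}\Sigma(\Delta)G_l$$

is symmetric, and $u^TD=\overline{\operatorname{tr}}(\Sigma(u)W)$ by Lemma 4(a). Apply the Cauchy–Schwarz inequality to $G_{l-1}^{1/2}\Sigma(u)G_{l-1}^{1/2}$ and $G_{l-1}^{-1/2}WG_{l-1}^{-1/2}$. Since $G_{l-1}^{-1}W=\Sigma(\Delta)G_l$, this gives

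$$(u^TD)^2\le(u^TM_{l-1}u)(\Delta^TM_l\Delta).$$

Choose $u=Q_{l-1}^{-1}D$. This vector is nonnegative and has the same support as $\Delta$. Hence $y_{l-1}$ may be raised along $u$, and $y_l$ may be lowered along $\Delta$. Lemma 4(c) yields

$$D^TQ_{l-1}^{-1}D\le(1+\omega)^2\Delta^TQ_l\Delta.$$

On the other hand, direct substitution of $s_j(y)=c_j/y_j^2$ gives

$$D^TQ_{l-1}^{-1}D=\sum_j(Q_l)_{jj}\Delta_j^2\Big(1+\frac{\Delta_j^2}{4y_{l-1,j}\,y_{l,j}}\Big),$$

where $\Delta_j$ here denotes the $j$th entry of $\Delta$. By Lemma 4(b), we conclude that $\|\Delta\|^4\le O_\beta(\omega)\|\Delta\|^2$. □

Lemma 4(a) also implies

$$M_l\Delta_l=D_l+O_\beta(\|\Delta_l\|^2)=Q_l\Delta_l+O_\beta(\|\Delta_l\|^2),\qquad l\ge1. \tag{8}$$

Since $\sum_l\|\Delta_l\|=O_\beta(1)$, the errors in (8) sum to $O_\beta(\rho)$.

The following two quantities will be our upper and lower bounds on the optimal saving:

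$$U=\frac12\Big\{\chi_0^Ty_0+\sum_{l=1}^k\frac{L_l-L_{l-1}}{\mu_l}+\theta\sum_{l=0}^ke(y_l)\Big\},\qquad U'=\frac12\sum_{l=0}^k\big(\chi_l^T\Delta_l+z_l^TM_l\Delta_l\big).$$

**Lemma 6.** We have $1/C\le V\le C$. Both $U$ and $U'$ equal $V+O(\beta^{-1}\log\beta)+o_k(1)$.

*Proof.* The choice $y_j(\mu)=\max\{1,\mu^2\}$ shows that $V\le C$. We have $U=\mathcal P+L_k/(2\beta)$ and $L_k=O(\log\beta)$. Extend the discrete minimizer by $y(\mu)=(\mu/\beta)^2y_k$ for $\mu\ge\beta$. By (6) and Lemma 4(b), this gives $V\le\mathcal P+O(\beta^{-1}\log\beta)$.

Conversely, take a function $y$ whose value in (7) is at most $V+1/k$. Put $\bar y(\mu)=\mu^{-1}\int_0^\mu y$, so that $z=\mu(y-\bar y)=\mu^2\bar y'$. The integral over $[\beta,\infty)$ shows that $L(z(\beta))\le C\beta$, whence $z(\beta)=O_\beta(1)$. Thus $\|z\|\le O_\beta(1)L(z)$ on $[0,\beta]$, which bounds $\bar y(\beta)$. It follows that $y(\beta)=O_\beta(1)$. With $\beta=2$, the term $\int_0^2e(y)$ now gives $V\ge1/C$.

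Replace $y$ on each grid cell by its average. By convexity, the integral of $e(y)$ does not increase. The values $\bar y(\mu_l)$ are preserved for $l\ge1$. Therefore the new initial value is $y(0)+\int_0^\theta z\mu^{-2}d\mu$, and on each later cell the new $z$ is the average of the old one with respect to $\mu^{-2}d\mu$. Since $\nabla^2L$ is bounded, the remaining terms increase by at most

$$C\theta\|y(\theta)\|^2+C\theta\sum_{l=1}^k\|y(\mu_{l+1})-y(\mu_l)\|^2=O_\beta(\theta).$$

Thus $\mathcal P\le V+o_k(1)$, which proves the assertion about $U$.

For $U'$, note that $\chi_l^T\Delta_l=(L_l-L_{l-1})/\mu_l+O_\beta(\|\Delta_l\|^2)$ for $l\ge1$. Summing by parts twice, and using $\nabla e=-s$, we get

$$\begin{aligned}\sum_{l\ge1}z_l^TD_l&=\sum_{l\ge1}\mu_l\Delta_l^Ts(y_{l-1})-z_k^Ts(y_k)\\&=\theta\sum_{l=0}^ke(y_l)-\beta e(y_k)-z_k^Ts(y_k)+O_\beta(\rho).\end{aligned}$$

By Lemma 4 and (6), $\beta e(y_k)\le4m/\beta$ and $z_k^Ts(y_k)\le1/\beta$. Now (8) and Lemma 5 give $U'=U+O(1/\beta)+o_k(1)$. □

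## 3. An Incremental Smoothing Method

The method smooths the constraint with a Gaussian kernel whose bandwidth decreases from step to step. Each step uses only the part of the smoothed gradient that earlier steps have not used. The squared bandwidth equals the variance that the remaining steps will add to the slacks.

A *schedule* is a finite sequence $(z^t,d^t)$, $t=0,\dots,\bar t$, with $z^t\in\Re_+^m$ and $d^t\in(0,\infty)^m$. Put

$$s^t=\sum_{t'\ge t}M(z^{t'})d^{t'},\qquad y_j^t=\sqrt{c_j/s_j^t},\qquad y^{-1}=0.$$

The *value* of the schedule is

$$\mathrm{Val}=\sum_{t,j}\Big[\chi_j(z^t)\sqrt{d_j^t(y_j^t-y_j^{t-1})}-\tfrac12d_j^t\,\overline{\operatorname{tr}}\big(AG(z^t)\Sigma_jG(z^t)\big)\Big]. \tag{9}$$

The trace in (9) equals $\chi_j(z^t)-(M(z^t)z^t)_j$.

**Lemma 7.** For each $\delta>0$ there is a finite set $\mathcal S_\delta$ of schedules, depending only on $\delta,m,C_0$, such that for every $n$ one of them has value at least $V-\delta$.

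*Proof.* Adding a fixed nonnegative offset to every $s^t$ can only decrease the increments of $y^t$, and hence the value. We construct a schedule with offset $s(y_k)$, at first allowing zero entries in $d^t$. Fix an integer $J$. The schedule has stages $l=0,\dots,k$. In stage $l$ we take $z^t=z_l$, and the $d^t$ sum to $\Delta_l$. If $y^t-y^{t-1}$ were always equal to $d^t$, the value would be $U'$. We bound the loss using $\sqrt{ab}\ge\min\{a,b\}$.

Stage $l\ge1$ consists of $J$ steps with $d^t=\Delta_l/J$. By (8), $s^t=s(y_l)+O_\beta(\rho)$ throughout this stage. At every step of the stage except the first,

$$y^t-y^{t-1}=(Q_l^{-1}+O_\beta(\rho))M_l\Delta_l/J=d^t+O_\beta(\rho\|\Delta_l\|/J).$$

These stages therefore lose $O_\beta(\rho+1/J)$ in total.

For stage $0$, define $Y^0=0$ and

$$s(Y^{t+1})=s(y_0)+M_0(y_0-Y^t).$$

This iteration is monotone and has the fixed point $y_0$. Hence $Y^t$ is nondecreasing and bounded by $y_0$, and some $t^*<J$ satisfies $\|Y^{t^*+1}-Y^{t^*}\|=O_\beta(1/J)$. Put $w=y_0-Y^{t^*+1}\ge0$. Taylor's formula gives

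$$(M_0w)_j+O_\beta(1/J)=s_j(y_0-w)-s_j(y_0)\ge(Q_0w)_j+3c_jw_j^2/y_{0,j}^4.$$

Multiply by $w_j$ and sum. Since $y_0$ may be lowered along $w$, Lemma 4(c) gives $\|w\|^3=O_\beta(\omega+1/J)$.

Take $d^t=Y^{t+1}-Y^t$ for $t\le t^*$, followed by one step with $d^t=w$. By (8), $y^t=Y^{t+1}+O_\beta(\rho)$ for $t\le t^*$. Stage $0$ thus loses $O_\beta(J\rho+\|w\|)$.

Choose $\beta$, then $J$, then $k$ large. By Lemmas 5 and 6, the value is at least $V-\delta/2$. The length and entries of the schedule are bounded independently of $n$. With the offset present, the value is uniformly continuous in these entries. Round them to a fixed fine grid of positive numbers, and then remove the offset. □

Let $\kappa_s$ be the density of the normal law with mean zero and variance $s$. Let $T_j^i$ be row $j$ of $T^i$, written as a column.

**Algorithm 1 (The Incremental Smoothing Method).**

**Step 0.** Choose $\delta>0$ and a starting point $\bar x$. Set aside $\lceil N\sqrt\varepsilon\rceil$ scenarios, and fit a Gaussian law by their sample mean and covariance. Under this law, apply $\lceil\log N\rceil$ Newton steps to the system $\nabla f+\lambda\nabla p=0$, $p=\alpha$, starting from $\bar x$ and $\lambda=\|\nabla f(\bar x)\|/\|\nabla p(\bar x)\|$. Call the resulting point $x^0$. Evaluate $A,\Sigma_j,c_j$ and $\bar u=\nabla p/\|\nabla p\|^2$ at $x^0$ under the fitted law. Choose the schedule in $\mathcal S_\delta$ of largest estimated value. Steps 1–3 use these estimates, and in them $i$, $N$ and $\varepsilon$ refer to the remaining scenarios. Set $t=0$, and let $\mathcal L$ be the span of the all-one vector.

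**Step 1.** Add the $m$ slack vectors $(g_j(x^t,\xi^i))_i$ to the subspace $\mathcal L$.

**Step 2.** For $j=1,\dots,m$, compute

$$K_j^t(i)=\kappa_{s_j^t}\big(g_j(x^t,\xi^i)/\varepsilon\big)\,\mathbf 1\{g_{j'}(x^0,\xi^i)\ge0\text{ for all }j'\ne j\}.$$

Let $w_j^t$ be the normalized projection of $K_j^t$ onto $\mathcal L^\perp$, and add it to $\mathcal L$. If the projection vanishes, use a unit vector of $\mathcal L^\perp$ chosen by a fixed rule.

**Step 3.** Set

$$x^{t+1}=x^t+\frac\varepsilon{\sqrt n}\,G(z^t)\sum_j\sqrt{d_j^t}\sum_iw_j^t(i)T_j^i.$$

If $t<\bar t$, increase $t$ by one and return to Step 1.

**Step 4.** Using all scenarios, output $\hat x=x^{\bar t+1}+(\alpha-\hat p(x^{\bar t+1})-\delta\varepsilon^2)\bar u$.

For fixed $m,C_0,\delta$, the algorithm runs in polynomial time. Steps 1–4 make a bounded number of passes over the data and take $O(nN+n^3)$ operations.

**Theorem 1.** Suppose that (A1)–(A4) hold, and let $v_N$ be the optimal value of (P$_N$).

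(a) With $V$ as in (7),
$$v_N=f(x^*)+\lambda\zeta-\lambda V\varepsilon^2+o_P(\varepsilon^2).$$

(b) There is $r_0>0$, depending only on $m$ and $C_0$, with the following property. For every fixed $\delta>0$ and every deterministic $\bar x$ with $\|\bar x-x^*\|\le r_0$, with high probability the output of Algorithm 1 is feasible for (P$_N$) and
$$f(\hat x)\le v_N+3\delta\lambda\varepsilon^2.$$
If $m=1$ and $f$ is convex, the same holds without a starting point when $x^0$ is taken to be the minimizer of the fitted problem, which is a convex program.

(c) If $x$ is feasible for (P$_N$) and $f(x)\le v_N+o_P(\varepsilon^2)$, then
$$\tfrac12(x-x^*)^TA(x-x^*)=\tfrac13V\varepsilon^2+o_P(\varepsilon^2),\qquad p(x)=\alpha-\zeta+\tfrac43V\varepsilon^2+o_P(\varepsilon^2).$$

We make three remarks before the proof. First, $N/n$ may diverge arbitrarily slowly, and $\zeta=o_P(\varepsilon^2)$ whenever $N=o(n^4)$. Second, an accurate solution of (P) does not achieve (b). By Lemmas 2 and 3, every feasible point within $o(\varepsilon)$ of $x^*$ misses $v_N$ by at least $(\lambda V-o_P(1))\varepsilon^2$. Third, part (c) prices the saving: at the rate $\lambda$, the extra true risk is worth $4/3$ of what is saved.

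We need two more lemmas. The first analyzes the iteration.

**Lemma 8.** Run Steps 1–3 on $N$ independent scenarios with a schedule from $\mathcal S_\delta$. Suppose that $x^0$ and the estimates of $G(z^t)$ and $s^t$ are deterministic, that $\|x^0\|=o(\varepsilon)$, and that the estimates have errors $o(1)$ in norm. Then $h=x^{\bar t+1}/\varepsilon$ satisfies

$$\|h\|=O_P(1),\qquad\nabla p(0)^Th=o_P(1),\qquad F(h)\ge\mathrm{Val}-o_P(1).$$

*Proof.* Moving the origin to $x^0$ changes $\tau_j,b_j,c_j$ by $o(1)$. By Lemma 2, it changes $F$ by $o_P(1)$ on bounded sets. We may therefore assume that $x^0=0$. The errors in the estimates are absorbed in the error terms below. Put $h^t=x^t/\varepsilon$.

*A representation of the iteration.* We use Gaussian conditioning, as in Bolthausen (2014). Let $\Xi$ be the matrix with rows $\xi^i$. Let $\mathcal Q_t$ be the span of the vectors $b_j+B_jx^{t'}$ with $t'\le t$, and let $P_t$ project onto $\mathcal Q_t^\perp$. The vectors $w_j^t$ are orthonormal, and $w_j^t$ is orthogonal to the all-one vector and to $\Xi\mathcal Q_t$. Hence

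$$\sum_iw_j^t(i)T_j^i=B_j^T\Xi^Tw_j^t,\qquad\Xi^Tw_j^t\in\mathcal Q_t^\perp.$$

The iteration observes $\Xi$ only through products $\Xi q$ and $\Xi^Tw$. Given the products observed so far, the block of $\Xi$ orthogonal to all previous left and right vectors is still standard Gaussian. The joint law of the products is therefore unchanged if we generate them by

$$\Xi^Tw_j^t=P_t\gamma_j^t,\qquad \Xi q=\Xi'q+\sum_{t,j}w_j^t\big(\gamma_j^t-\Xi'^Tw_j^t\big)^TP_tq\quad(q\in\mathcal Q_{\bar t+1}). \tag{10}$$

Here the matrix $\Xi'$ and the vectors $\gamma_j^t$ are independent and standard Gaussian. For $q\in\mathcal Q_{t_0}$, the sum involves only $t<t_0$, so (10) is a recursive definition. In this representation the iterates depend only on the $\gamma$'s, and $\Xi b_j=\Xi'b_j$.

Since $\mathcal Q_t$ has bounded dimension, $h^{t+1}-h^t$ differs by $o_P(1)$ from

$$n^{-1/2}G(z^t)\sum_j\sqrt{d_j^t}\,B_j^T\gamma_j^t.$$

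Chebyshev's inequality for Gaussian quadratic forms gives, with $s^{\bar t+1}=0$,

$$\begin{aligned}(B_jh^t)^TB_jh^{t'}&=s_j^0-s_j^{\min(t,t')}+o_P(1),\\ h^TAh&=\sum_{t,j}d_j^t\,\overline{\operatorname{tr}}(AG(z^t)\Sigma_jG(z^t))+o_P(1).\end{aligned} \tag{11}$$

The inner product of an increment with any bounded vector determined by earlier steps is $o_P(1)$. This proves the first two assertions.

Given the $\gamma$'s, the vector $w_j^t$ is independent of $\Xi'P_t$. Thus (10) shows that $\|(\Xi-\Xi')q\|=O_P(\sqrt n)$ for every $q\in\mathcal Q_{\bar t+1}$ of norm $O_P(1)$ determined by the $\gamma$'s. More precisely,

$$S_j:=(\Xi-\Xi')B_jh=\sqrt n\sum_{t,j'}\big(\vartheta_{jj'}^t+o_P(1)\big)w_{j'}^t, \tag{12}$$

where $\vartheta_{jj'}^t=\sqrt{d_{j'}^t}\,\overline{\operatorname{tr}}(B_{j'}^TB_jG(z^t))$. In particular, $\vartheta_{jj}^t=\sqrt{d_j^t}\,\chi_j(z^t)$.

*The kernel vectors.* Define $\tilde K_j^t$ like $K_j^t$, with $\Xi'$ in place of $\Xi$. The kernels are uniformly Lipschitz, so

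$$\|K_j^t-\tilde K_j^t\|=O_P(\sqrt n)=o_P(\sqrt{N\varepsilon}).$$

Given the $\gamma$'s, the entries of the $\tilde K$'s are independent and identically distributed over scenarios. The argument of the kernel is $g_j(0,\xi')/\varepsilon+\Theta^t$, where $\Theta^t=a_j^Th^t+\xi'^TB_jh^t$. The Gaussian variables $\Theta^t$ have the covariances in (11). Their means and their covariances with $g(0,\xi')$ are $o_P(1)$. Substitute $g_j(0,\xi')=\varepsilon u$ and use dominated convergence. For $t\le t'$, up to $o_P(1)$,

$$\begin{aligned}\varepsilon^{-1}\mathbb E\big[\tilde K_j^t(i)\tilde K_j^{t'}(i)\mid\gamma\big]&=\varphi_j\int\mathbb E\,\kappa_{s_j^t}(u+\Theta^t)\kappa_{s_j^{t'}}(u+\Theta^{t'})\,du\\&=\varphi_j\kappa_{2s_j^t}(0)=y_j^t.\end{aligned}$$

For different rows the corresponding limit is zero, because two coordinates of $g(0,\xi')$ must be small. The entries are bounded and $N\varepsilon\to\infty$, so

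$$(K_j^t)^TK_{j'}^{t'}=N\varepsilon\big(\mathbf 1\{j=j'\}y_j^{\min(t,t')}+o_P(1)\big). \tag{13}$$

Let $q$ range over an orthonormal basis of $\mathcal Q_{\bar t+1}$ determined by the $\gamma$'s. The vectors $\Xi'q/\sqrt N$ and the normalized all-one vector are asymptotically orthonormal. By Hölder's inequality, their inner products with $\tilde K_j^t$ are $O_P(\sqrt N\varepsilon^{3/4})$. Also, $\Xi q/\sqrt N$ differs from $\Xi'q/\sqrt N$ by $o_P(1)$. Hence the projection of $K_j^t$ onto the span of the all-one vector and all slack vectors has norm $o_P(\sqrt{N\varepsilon})$.

The increments $y_j^t-y_j^{t-1}$ are bounded away from zero. By (13), $w_j^t$ is therefore within $o_P(1)$ of the normalization of $K_j^t-K_j^{t-1}$, where $K_j^{-1}=0$. Consequently,

$$(K_j^{\bar t})^Tw_{j'}^t=\sqrt{N\varepsilon}\Big(\mathbf 1\{j=j'\}\sqrt{y_j^t-y_j^{t-1}}+o_P(1)\Big). \tag{14}$$

*Counting satisfied scenarios.* Condition on the $\gamma$'s and on $\Xi'(I-P_{\bar t})$. This fixes every $w_j^t$. Write

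$$g_j(\varepsilon h,\xi^i)/\varepsilon=u_{ij}+W_{ij}+S_j(i),\qquad W_{ij}=(\Xi'P_{\bar t}B_jh)_i.$$

The $u_{ij}$ are fixed by the conditioning. The vectors $W_i$ are independent centered Gaussians with coordinate variances $\bar s_j=s_j^{\bar t}+o_P(1)$. By (12), there is a deterministic $\nu_n\to0$ such that, with high probability, for all $i,j$,

$$S_j(i)\ge\underline S_{ij}:=\sqrt n\sum_{t,j'}\big(\vartheta_{jj'}^tw_{j'}^t(i)-\nu_n|w_{j'}^t(i)|\big).$$

The array $\underline S$ is also fixed by the conditioning, and $\sum_i\|\underline S_i\|^2=O(n)$.

Let $\hat p'$ be the violation frequency for $\Xi'$. By monotonicity, with high probability,

$$N(\hat p'-\hat p)(\varepsilon h)\ge\sum_i\big[\mathbf 1\{u_i+W_i+\underline S_i\ge0\}-\mathbf 1\{u_i+W_i\ge0\}\big]. \tag{15}$$

The conditional variance of the right side is at most $C\sum_i\|\underline S_i\|=O(\sqrt{Nn})=o(N^2\varepsilon^4)$. Its conditional mean is $\sum_i[\Psi(u_i+\underline S_i)-\Psi(u_i)]$, where $\Psi(u)=\mathbb P\{u+W_i\ge0\}$.

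Let $\bar K_j(i)$ be $\kappa_{\bar s_j}(u_{ij})$ times the indicator in Step 2. We approximate the $i$th term of the mean by $\sum_j\bar K_j(i)\underline S_{ij}$. The error is always at most $C\|\underline S_i\|$, since $\Psi$ is Lipschitz.

Call $i$ regular if at most one row has $|g_j(0,\xi^i)|\le\varepsilon^{3/4}$, and every row has $|u_{ij}-g_j(0,\xi^i)/\varepsilon|\le\varepsilon^{-1/4}/2$. There are $O_P(N\varepsilon^{3/2})$ irregular scenarios. By the Cauchy–Schwarz inequality, their total error is $O_P(N\varepsilon^{9/4})$.

Suppose that $i$ is regular and $\|\underline S_i\|\le1$. All rows but one then retain their signs, except with probability $O(\varepsilon^3)$, and their entries $\bar K_j(i)$ are $O(\varepsilon^3)$. Taylor's formula in the remaining row bounds the error by $C(\|\underline S_i\|^2+\varepsilon^3)$. This bound is immediate when $\|\underline S_i\|>1$. The regular scenarios thus contribute an error $O(n)=o(N\varepsilon^2)$.

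Since $(I-P_{\bar t})B_jh=B_jh^{\bar t}+o_P(1)$, the calculation leading to (13) also gives $\|\bar K_j-K_j^{\bar t}\|=o_P(\sqrt{N\varepsilon})$. Combining (14), (15) and $\sqrt{nN\varepsilon}=N\varepsilon^2$, we obtain

$$\varepsilon^{-2}(\hat p'-\hat p)(\varepsilon h)\ge\sum_{t,j}\chi_j(z^t)\sqrt{d_j^t(y_j^t-y_j^{t-1})}-o_P(1).$$

The left side is $Z(h)-Z'(h)$, where $Z'$ is defined from $\Xi'$, because $\hat p'(0)=\hat p(0)$. Since $h$ is independent of $\Xi'$, (1) gives $Z'(h)=O_P(n^{-1/2})$. Now (11) completes the proof. □

The second lemma bounds the global optimum.

**Lemma 9.** For every fixed $R$, we have $\sup_{\|h\|\le R}F(h)\le V+o_P(1)$. The same holds if $A$ is replaced in both $F$ and $V$ by $tA$, for any fixed $t>0$.

*Proof.* We use only the spectral bounds on $A$, so the second assertion follows from the proof of the first.

We recall two properties of the Ruelle cascade $(\pi_v)_{v\in\mathbb N^k}$ with parameters $\mu_1/\beta,\dots,\mu_k/\beta$ (Panchenko and Talagrand 2007, Panchenko 2013). This is a random probability measure on the leaves of a tree of depth $k$. Attach independent marks to the non-root vertices, identically distributed at each depth. Let $X_v$ be a fixed function of the marks on the path to $v$, with all exponential moments finite.

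- (R1) Put $X_k=X_v$ and $X_{l-1}=(\beta/\mu_l)\log\mathbb E_l\exp(\mu_lX_l/\beta)$, where $\mathbb E_l$ integrates the mark at depth $l$. Then $\mathbb E\log\sum_v\pi_ve^{X_v}=X_0$. By monotone convergence, this also holds for any $X_v\ge0$.
- (R2) Draw two leaves independently with probabilities proportional to $\pi_ve^{X_v}$. After averaging over the cascade and the marks, the depth $v\wedge v'$ of their last common vertex is uniform on $\{0,\dots,k\}$.

Take a $\nu$-net of the ball with at most $(3R/\nu)^n$ points. For fixed $\nu'>0$, partition it into a bounded number of pieces on which $\Pi h$ and each $\|B_jh\|^2$ vary by at most $\nu'$. Fix one piece $\mathcal N$, and let $\bar r_j$ be one of the values of $\|B_jh\|^2$ on it.

Attach to every vertex of depth $l$, including the root, an independent centered Gaussian vector with covariance $\Sigma(\Delta_l)$. Let $Y_v$ be the sum along the path to $v$. Then $\mathbb EY_vY_{v'}^T=\Sigma(y_{v\wedge v'})$. Put

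$$\psi_i(h)=p(\varepsilon h)-I(\varepsilon h,\xi^i)-p(0)+I(0,\xi^i),$$

so that $nZ(h)=\varepsilon\sum_i\psi_i(h)$. For $i=0,\dots,N$, define

$$\Phi_i=\mathbb E\log\sum_{v}\sum_{h\in\mathcal N}\pi_v\exp\Big\{\beta\Big[\varepsilon\sum_{i'\le i}\psi_{i'}(h)+\sqrt{n(1-i/N)}\,Y_v^Th-\frac n2h^TAh\Big]\Big\}.$$

Let $\langle\cdot\rangle$ average over independent draws $(v,h),(v',h')$ from the normalized weights in $\Phi_i$, with $\psi_i$ omitted. If $Y'$ is an independent copy of $Y$, then

$$\Phi_i-\Phi_{i-1}=\mathbb E\log\langle e^{\beta\varepsilon\psi_i(h)}\rangle-\mathbb E\log\langle e^{\beta\varepsilon^{3/2}Y_v'^Th}\rangle.$$

Both exponents have mean zero. The first is uniformly $O_\beta(\varepsilon)$, so tilting by it changes the weights by a factor $1+o(1)$. The second is Gaussian with variance $O_\beta(\varepsilon^3)$, so its third-order Taylor remainder has expectation $O_\beta(\varepsilon^{9/2})$. Second-order expansion therefore gives

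$$\Phi_i-\Phi_{i-1}\le\frac{\beta^2}4\mathbb E\Big\langle(1+o(1))\varepsilon^2(\psi_i(h)-\psi_i(h'))^2-\varepsilon^3(Y_v'^Th-Y_{v'}'^Th')^2\Big\rangle+o(\varepsilon^3).$$

The expectation of the first square is bounded by (2). For $l=v\wedge v'$, the expectation of the second square is

$$\sum_j\Big[y_{l,j}\|B_j(h-h')\|^2+(y_{k,j}-y_{l,j})(\|B_jh\|^2+\|B_jh'\|^2)\Big].$$

Use $\sqrt{8c}\,t-yt^2\le2c/y$, and apply (R2) conditionally on the scenarios and the root vector. Summing over $i$, and using $N\varepsilon^3=n$, gives

$$\frac{\Phi_N-\Phi_0}{n\beta}\le\frac\theta2\sum_le(y_l)-\frac12z_k^T\bar r+O_\beta(\nu')+o(1). \tag{16}$$

In $\Phi_0$, add and subtract $\frac n2h^T\Sigma(z_k)h$ and maximize the resulting concave quadratic over $\Re^n$. We obtain

$$\Phi_0\le\log|\mathcal N|+n\beta\big(\tfrac12z_k^T\bar r+O_\beta(\nu')\big)+\mathbb E\log\sum_v\pi_ve^{\beta Y_v^TG_kY_v/2}. \tag{17}$$

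For $W\sim N(0,\Sigma(\Delta_l))$ and $l\ge1$, the identity $G_l^{-1}-\mu_l\Sigma(\Delta_l)=G_{l-1}^{-1}$ gives

$$\frac1{\mu_l}\log\mathbb E\,e^{\mu_l(Y+W)^TG_l(Y+W)/2}=\frac12Y^TG_{l-1}Y+\frac{n(L_l-L_{l-1})}{2\mu_l}.$$

By (R1), the last term in (17) equals $\frac{n\beta}2[\chi_0^Ty_0+\sum_{l\ge1}(L_l-L_{l-1})/\mu_l]$. Adding (16), we find

$$\frac{\Phi_N}{n\beta}\le U+\frac{\log(3R/\nu)}\beta+O_\beta(\nu')+o(1). \tag{18}$$

Now $\Phi_N$ is the expectation of $\log\sum_{h\in\mathcal N}e^{n\beta F(h)}$. By (1), omitting one scenario changes this variable by $O_\beta(\varepsilon^3)$ in mean square. The Efron–Stein inequality bounds its variance by $O_\beta(n)$. Hence $\max_{\mathcal N}F$ is at most the right side of (18) plus $o_P(1)$, simultaneously for all pieces.

Choose $\nu$ small using Lemma 2, then $\beta$ large, then $k$ large, and finally $\nu'$ small. Lemma 6 completes the proof. □

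**Proof of Theorem 1.** By Lemmas 3(a) and 9, uniformly over feasible points of (P$_N$),

$$\Gamma(x)\le V+o_P(1). \tag{19}$$

We next examine Step 0. Put $N_1=\lceil N\sqrt\varepsilon\rceil$. The fitted mean and covariance have errors $O_P(\sqrt{n/N_1})=O_P(\varepsilon^{5/4})$ in Euclidean and operator norm, respectively (Vershynin 2018, Section 4.7). The fit is equivariant under translation of $x$, so our choice of origin is immaterial. By the representation in Lemma 1, the fitted risk function and its first two derivatives have errors of the same order on a fixed ball.

The Jacobian of the system in Step 0, at its true solution, is

$$\begin{pmatrix}\lambda H&\nabla p(0)\\\nabla p(0)^T&0\end{pmatrix}.$$

By (A3), it has a bounded inverse. The true and fitted Jacobians are uniformly Lipschitz nearby. Therefore the fitted system has a solution within $O_P(\varepsilon^{5/4})$ of the true one, and Newton's method converges to it quadratically if $r_0$ is small. Thus $x^0$ and all the estimates have errors $O_P(\varepsilon^{5/4})$. The fitted solution is interior to $X$ and satisfies second-order sufficiency. If $m=1$ and $f$ is convex, the fitted problem is convex because $\alpha<1/2$, so this solution is its unique global minimizer.

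By Lemma 7, the chosen schedule has true value at least $V-\delta-o_P(1)$. Condition on the first $N_1$ scenarios and apply Lemma 8 to the remaining $N(1-o(1))$ scenarios. By (3), applied with $N_1$ in place of $N$, the first $N_1$ scenarios contribute at most

$$O_P\big((N_1/N)(n/N_1)^{2/3}\big)=O_P(\varepsilon^{13/6})$$

to $\mathcal E(x)$, uniformly for $\|x\|=O(\varepsilon)$. Hence $F(x^{\bar t+1}/\varepsilon)\ge V-\delta-o_P(1)$ for the full sample. By Lemma 3(b), $\hat x$ is feasible with high probability and

$$\Gamma(\hat x)\ge V-2\delta-o_P(1).$$

Together with (19), this proves (b). Since $\delta$ is arbitrary, it also proves (a).

For (c), put $h=x/\varepsilon$ and $q=h^TAh/2$. By (a), (4) and Lemma 9, we have $F(h)=V+o_P(1)$ and $\hat p(x)=\alpha+o_P(\varepsilon^2)$. The substitution $y(\mu)\mapsto t^{2/3}y(t^{-1/3}\mu)$ in (7) shows that replacing $A$ by $tA$ replaces $V$ by $t^{-1/3}V$. Lemma 9 therefore gives

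$$(1-t)q\le(t^{-1/3}-1)V+o_P(1)$$

for every fixed $t>0$. Letting $t$ approach $1$ from both sides gives $q=V/3+o_P(1)$. Thus $Z(h)=4V/3+o_P(1)$. The identity $p(x)=\hat p(x)-\zeta+\varepsilon^2Z(h)$ finishes the proof. □

## 4. The Value-at-Risk Portfolio Selection Problem

For one row, the variational problem reduces to a single integral.

**Corollary 1.** If $m=1$, then

$$V=\frac34(2c_1)^{1/3}\int_0^\infty M(z)^{2/3}\,dz.$$

*Proof.* For large $k$, Lemma 4(c) gives $y_0\le C$, whereas $y_k\ge c_1\beta^2/4$. For large $\beta$, some $\Delta_l$ with $l\ge1$ is therefore positive. At every such $l$, (8) and Lemma 5 give $M(z_l)=2c_1/y_l^3+o_k(1)$. The pair $(y_l,z_l)$ changes only at these indices, and only by $o_k(1)$, so this relation holds for all $l$.

Put $y(z)=(2c_1/M(z))^{1/3}$. Summation by parts gives

$$2U'=\int_0^{z_k}\Big[y(z)M(z)+\frac{c_1}{y(z)^2}\Big]dz+y_k\chi_k-z_ks(y_k)+o_k(1).$$

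The integrand is $\frac32(2c_1)^{1/3}M^{2/3}$, and the boundary terms are $O(1/\beta)$. Lemma 4 gives $\chi_k=O(\beta^{-3})$, so $1+z_k\ge\beta^3/C$ by (6). Since $M(z)\le z^{-2}$, the remaining part of the integral is $O(1/\beta)$. Apply Lemma 6. □

As an example, consider minimizing the Value-at-Risk of a portfolio of $n$ assets with short sales allowed. Suppose that the returns are Gaussian with a common mean and a nonsingular covariance matrix. After whitening the returns and eliminating the budget constraint, the problem becomes

$$\min\ t\quad\text{s.t. }\ \mathbb P\{t+\xi_0+\xi^Tw\ge0\}\ge1-\alpha,\quad(t,w)\in X.$$

Let $q$ be the standard normal $(1-\alpha)$-quantile, and let $X$ be a ball of fixed radius about $(q,0)$. The constraint is $t\ge q\sqrt{1+\|w\|^2}$, and (A2)–(A4) hold. With $\varphi=\kappa_1(q)$, we have $M(z)=(1-1/n)(q\varphi+z)^{-2}$. Hence

$$V=\frac94\Big(\frac{\varphi}{2\pi q}\Big)^{1/3}+o(1).$$

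Suppose that $N/n\to\infty$ and $N=o(n^4)$. By Theorem 1(c), the loss of the optimal sample portfolio exceeds its reported Value-at-Risk with probability

$$\alpha+\Big[3\Big(\frac{\varphi}{2\pi q}\Big)^{1/3}+o_P(1)\Big]\Big(\frac nN\Big)^{2/3}.$$

For $\alpha=0.05$, the coefficient is about $0.65$.

## 5. Conclusions

Under (A1)–(A4), we have found the leading term of the saving available from the choice of violated scenarios in a joint chance-constrained problem. A polynomial-time method, started within a constant distance of the true minimizer, attains this saving to any fixed relative accuracy. The reason is that the associated variational problem has no overlap gap, whatever the relation between the covariances of the rows.

The results are asymptotic, and we have not estimated how the running time depends on the accuracy. They do not cover a growing number of rows, active deterministic inequalities, or non-Gaussian scenarios. Nor do they cover small ratios such as $N=3n$, which appears in the portfolio experiments of Bai et al. (2021). We leave open whether the optimum can be approached in polynomial time at such a fixed ratio.
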